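# A Plant-Independent Bound on the Cost of a Token Bucket in Packetized Linear-Quadratic Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much control performance is lost when a bound on the average transmission rate is replaced by a token bucket of the same rate. The plant is linear, stabilizable and unconstrained, its state is measured, and the cost is quadratic. Each packet arrives without loss or delay and carries an input sequence, which the actuator plays until the next packet arrives. For i.i.d. Gaussian or log-concave noise, we prove that a bucket of $b\ge2$ packets attains the cost of the best event-triggered controller up to a factor $1+C/b$. The constant $C$ is absolute: it does not depend on the order of the plant, its instability, the weights or the rate. If the noise merely has an independent log-concave component carrying a fraction $1/D$ of its covariance, the factor is $1+CD/b$, and this order is exact for $D\ge49$. With a zero-order hold actuator no plant-independent factor exists, even for stable second-order plants with Gaussian noise.

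## 1 Introduction

An event-triggered controller transmits when the state of the plant calls for it. At a given average rate, it can perform considerably better than a periodic controller [1], and optimal triggering rules have been studied extensively (see, e.g., [2, 3]). An average rate, however, does not limit bursts, so it does not allow a network to guarantee service. This is the purpose of a token bucket, which was brought into networked control in [4]. A basic question is how much of the benefit of event triggering survives this stricter specification.

Wildhagen, Müller and Allgöwer [5] treated the bucket level as a state and developed an economic model predictive control (MPC) scheme with a cyclic horizon for the resulting system. They proved convergence and stability in the absence of disturbances. Later work added bounded disturbances and more capable actuators [6], and showed that the scheme performs at least as well as periodic control [7, 8]. Periodic control is also the benchmark for other rollout schemes, from [9] to the recent quantitative results in [10]. Such guarantees leave open the distance to the best event-triggered controller, which can beat periodic control by an arbitrarily large factor in excess cost (Remark 3).

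For a fixed system, the effect of a finite store of resources is well studied in communications. Losses of order $1/b$, and under curvature conditions close to $1/b^2$, appear in [11, 12, 13], and tokens are used in [14] to approximate a rate constraint. The constants in such results depend on the system, in particular on the cost incurred when the store runs empty. In a control loop, this cost can exceed the optimal cost by an arbitrarily large factor. These results therefore leave open whether one bucket size can serve all plants.

In this paper, we consider linear plants with *stochastic disturbances* and an actuator that *buffers an input sequence*, as in packetized predictive control [15]. Let $J(\rho)$ be the least excess over the linear-quadratic regulator cost at average rate $\rho$. Let $J(\rho,b)$ be the least excess under a token bucket with the same rate and a depth of $b$ packets. If an independent log-concave component carries a fraction $1/D$ of the noise covariance, we prove that

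$$J(\rho)\le J(\rho,b)\le\Big(1+\frac{CD}{b}\Big)J(\rho),\qquad b\ge2,$$

with an absolute constant $C$. For Gaussian noise, $D=1$. Hence a bucket of $O(1/\varepsilon)$ packets keeps every such loop within a factor $1+\varepsilon$ of optimal event-triggered control, without additional bandwidth. To our knowledge, no plant-independent bound was known before, even with a constant factor in place of $1+\varepsilon$.

We also show that the order $D/b$ is exact for $D\ge49$, and that the result fails for the zero-order hold actuator of [5]. The proof follows [5] in accounting for cost over whole cycles. Its main new step replaces the periodic fallback by a routine that earns one token at a cost controlled by the optimal cost itself.

Section 2 introduces the setup and reduces the problem to single cycles. Section 3 constructs the routine just mentioned, and Section 4 proves the performance bound. The two lower bounds are given in Section 5.

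## 2 Preliminaries

### 2.1 Notation

We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$, $a\wedge b=\min\{a,b\}$ and $\mathbb E[Y;\Omega]=\mathbb E[Y1_\Omega]$. The norm is Euclidean. The letter $C$ denotes absolute constants, which may change from line to line. A term $O(1)$ is bounded as the time $n$ tends to infinity, but may depend on all other data. A *seed* is a random element independent of the noise. Log-concave laws may be supported on an affine subspace.

### 2.2 General Setup

We consider the plant

$$x(k+1)=Ax(k)+Bu(k)+w(k),\qquad x(0)=0,$$

where $(A,B)$ is stabilizable. The disturbances are i.i.d. with mean zero and finite, possibly singular, covariance $W$.

**Assumption 1.** The disturbance is distributed as $w'+w''$, where $w'$ and $w''$ are independent, $w'$ is log-concave, and $W\preceq D\operatorname{Cov}(w')$ for some $D\ge1$.

Gaussian noise and uniform noise on a convex body satisfy this assumption with $D=1$. The component $w''$ may be discrete, asymmetric or heavy-tailed.

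The controller measures the state and may use a seed. At time $k$, it decides whether to transmit ($\gamma(k)=1$) or not ($\gamma(k)=0$). A packet contains a sequence of inputs for the times $k,k+1,\dots$ and arrives immediately. The actuator plays the latest sequence received, or a fixed sequence before the first packet. Packet length is not restricted. This model includes every actuator that computes its input from the received packets and their arrival times, in particular one that draws conclusions from silence.

The stage cost is $\ell(x,u)=x^\top Qx+u^\top Ru$ with $Q,R\succ0$. Let $P$ be the stabilizing solution of the Riccati equation, $u=Kx$ the optimal feedback, and $\Gamma=(R+B^\top PB)^{1/2}$. The *excess cost* of a strategy is

$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\mathbb E\,\ell(x(k),u(k))-\operatorname{tr}(PW).$$

With the rotated cost $L(k)=\|\Gamma(u(k)-Kx(k))\|^2$, completion of squares gives

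$$\sum_{k<n}\mathbb E\,\ell(x(k),u(k))-n\operatorname{tr}(PW)=\sum_{k<n}\mathbb EL(k)-\mathbb E\,x(n)^\top Px(n).$$

If the excess cost is finite, then $Q\succ0$ implies $\liminf_n\mathbb E\|x(n)\|^2/n=0$. Therefore,

$$\liminf_n\frac1n\sum_{k<n}\mathbb EL(k)\le\text{excess cost}\le\limsup_n\frac1n\sum_{k<n}\mathbb EL(k).\tag{1}$$

Fix $\rho\in(0,1)$ and let $T=1/\rho$, which need not be an integer. We denote by $J(\rho)$ the infimum of the excess cost over all causal strategies with $\limsup_n\frac1n\sum_{k<n}\mathbb E\gamma(k)\le\rho$. We denote by $J(\rho,b)$ the infimum over those that almost surely satisfy

$$\beta(k+1)=\min\{\beta(k)+\rho-\gamma(k),\,b\}\ge0\quad\text{for all }k,\tag{2}$$

for an arbitrary fixed $\beta(0)\in[0,b]$. This is the token bucket of [5], with the cost of a transmission normalized to one. It permits at most $\rho n+b$ transmissions in any $n$ consecutive steps, so $J(\rho)\le J(\rho,b)$.

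### 2.3 Cycles and Plans

A *cycle* lasts from one transmission to the next. Let $w_0,w_1,\dots$ be the disturbances counted from its start, and put

$$e_0=0,\qquad e_{k+1}=Ae_k+w_k,\qquad F=\Gamma K.$$

**Definition 1.** A *plan* with horizon $N$ consists of offsets $d_0,\dots,d_{N-1}$, which are functions of a seed, and a length $\tau\in\{1,\dots,N\}$, which is a stopping time for $\mathcal F_k=\sigma(\text{seed},w_0,\dots,w_{k-1})$. Its *cost* is $\mathbb E\sum_{k<\tau}\|Fe_k-d_k\|^2$. The *periodic plan* of length $t$ has $\tau=t$ and zero offsets. Its cost is denoted by $m(t)$.

To execute a plan from a transmission time $k_0$, the controller draws a fresh seed and sends

$$u(k_0+k)=K\hat x_k+\Gamma^{-1}d_k,\qquad \hat x_0=x(k_0),\qquad \hat x_{k+1}=A\hat x_k+Bu(k_0+k).$$

It transmits again at $k_0+\tau$. Until then, $L(k_0+k)=\|Fe_k-d_k\|^2$. As with a cyclic horizon, the remaining horizon shrinks during the cycle and is restored at its end.

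Conditionally on $\mathcal F_j$ and on $\tau>j$, the remainder of a plan is again a plan, with offsets $d_{j+i}-FA^ie_j$. We call this the *restart property*.

For $t\in[1,N]$, let $c_N(t)$ be the infimum of the cost over plans with horizon $N$ and $\mathbb E\tau=t$.

**Lemma 1.** The function $c_N$ is convex, the infimum is attained, and $J(\rho)\ge\inf_{N>T}c_N(T)/T$.

*Proof.* Plans can be mixed through the seed, which gives convexity.

For attainment, consider survival probabilities $1=S_0\ge S_1\ge\dots\ge S_{N-1}\ge0$, where $S_k$ depends on $w_0,\dots,w_{k-1}$. These families form a weak-$*$ compact subset of $(L^\infty)^N$, and each is realized by a stopping time with a uniform seed. The mean length is $\sum_k\mathbb ES_k$. The cost with the best deterministic offsets is

$$\sum_k\Big(\mathbb E[S_k\|Fe_k\|^2]-\frac{\|\mathbb E[S_kFe_k]\|^2}{\mathbb ES_k}\Big),\qquad 0/0:=0.$$

Both quantities are weak-$*$ continuous. At $\mathbb ES_k=0$, this holds because the fraction is bounded by the preceding term. The pairs (mean length, cost) thus form a compact subset of $\mathbb R^2$, whose convex hull is compact and is realized by mixing. Conditioning on the offsets shows that every plan lies on or above a point of this hull. Hence the infimum is attained.

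Finally, $c_\infty=\lim_Nc_N$ is finite, convex and nonnegative on $[1,\infty)$, with $c_\infty(1)=0$. It has a supporting line $\theta't-\lambda'$ at $T$, and necessarily $\lambda'\ge\theta'\ge0$. Given any strategy, split $\{0,\dots,n-1\}$ at the transmission times. Conditionally on the history at its start, each piece is a plan. Summing over the pieces gives

$$\sum_{k<n}\mathbb EL(k)\ge\theta'n-\lambda'\Big(1+\sum_{k<n}\mathbb E\gamma(k)\Big).$$

By (1), $J(\rho)\ge\theta'-\lambda'/T=c_\infty(T)/T$. ∎

From now on, we fix $N>T$ and a plan attaining $c:=c_N(T)$. We call it the *base plan* and reserve $\tau$ for its length. All plans below have horizon $N$.

Let $\theta t-\lambda$ support $c_N$ at $T$. Since $c_N(1)=0$,

$$\theta T=c+\lambda,\qquad 0\le\lambda\le\theta T.\tag{3}$$

The *value* of a plan is $\theta$ times its mean length minus its cost. Every plan has value at most $\lambda$, with equality for the base plan. This has two consequences.

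- **(P1)** Truncating a plan at time $j\ge1$ lowers its value by at most $\lambda$ times the probability that its length exceeds $j$. This follows from the restart property.
- **(P2)** If $\mathbb P(\tau>j)>0$, define the *$j$-th tail plan* as follows. Draw a fictitious $\mathcal F_j$-history of the base plan conditioned on $\tau>j$, and execute the remainder with the real noise. Its length has the law of $\tau-j$ given $\tau>j$. Its value is nonnegative, since otherwise truncating the base plan at $j$ would give a value above $\lambda$. For $j=0$, it is the base plan.

The irregularity of the base plan is measured by

$$\delta:=\frac{\mathbb E(\tau-T)_+}{T}=\frac{\mathbb E(\tau-T)_-}{T}\in[0,1).$$

If $\delta=0$, the base plan transmits periodically and can be repeated under (2), after an initial wait, with excess cost at most $c/T$. We therefore assume $\delta>0$.

It is convenient to measure tokens in time steps. The *credit* of a cycle starting at $k_0$ is $h=T\beta(k_0+1)$. By (2), a cycle of length $t$ is admissible if $h+t-T\ge0$. The next credit is then at least

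$$(h+t-T)\wedge H,\qquad H:=(b-1)T.$$

Our strategies keep track of a lower bound on the credit, so they may discard credit freely. Any initial credit in $[0,H]$ can be obtained by waiting, at a cost $O(1)$.

## 3 The Price of a Token

In this section, we show that one token can be earned at an expected cost of at most $CDc/\delta$. This is the scale needed later, because the bucket will run low only in a fraction of order $\delta/b$ of the cycles.

We use an inequality of Lovász and Simonovits [16] (see also [17, Eq. (2) and Theorem 1]). For every log-concave random vector $Z$, not necessarily centered,

$$\mathbb P(\|Z\|>tr)\le\mathbb P(\|Z\|>r)^{(t+1)/2},\qquad t\ge1,\ r\ge0.\tag{4}$$

The first lemma enlarges an event on which the cost is small.

**Lemma 2.** Let Assumption 1 hold. Let $V$ be a fixed linear function of $w_0,\dots,w_{N-1}$, let $z$ be a function of the seed, and let $\Omega$ be an event with $\mathbb P(\Omega)\ge p>0$. Put $a=\mathbb E[\|V-z\|^2;\Omega]$. For every $p'\in[p,1]$, there are a choice $z'\in\{0,z\}$ and an event $\Omega'$ of probability $p'$ such that

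$$\mathbb E[\|V-z'\|^2;\Omega']\le CD\,(p'/p)^3a.$$

The event may use an additional uniform seed. If $p'=1$, one can take $z'=0$.

*Proof.* Let $Y=\|V-z\|$, $r^2=2a/p$ and $t=8p'/p$. By Markov's inequality, $\mathbb P(Y\le r)\ge p/2$. Moreover, $p't^2r^2=128(p'/p)^3a$.

Let $\mathcal G$ be generated by the seed and all components $w_k''$. Given $\mathcal G$, the vector $V-z$ is log-concave, and the trace of its covariance is at least $\mathbb E\|V\|^2/D$. Put $v=\mathbb P(Y\le r\mid\mathcal G)$ and $v'=\mathbb P(Y\le tr\mid\mathcal G)$.

Suppose that $v'>1/2$ with positive probability. On this event, (4) gives

$$\frac{\mathbb E\|V\|^2}{D}\le\mathbb E[Y^2\mid\mathcal G]\le t^2r^2\Big(1+\int_1^\infty2y\,2^{-(y+1)/2}\,dy\Big)\le13\,t^2r^2.$$

We take $z'=0$ and an event $\Omega'$ independent of the noise.

Otherwise, $v'\le1/2$ almost surely, and (4) gives $tv/2\le-\log(1-v')\le2v'$. Hence $\mathbb P(Y\le tr)\ge tp/8=p'$. We take $z'=z$ and $\Omega'\subseteq\{Y\le tr\}$. This case is impossible for $p'=1$. ∎

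Applying Lemma 2 with $p'=1$ and $V=(Fe_k)_{k<t}$ shows the following. If a plan has length at least $t$ with probability at least $p$, then

$$m(t)\le CDp^{-3}\cdot(\text{cost of that plan truncated at }t).\tag{5}$$

Let $p_0=10^{-4}$, let $s$ be the largest integer with $\mathbb P(\tau\ge s)\ge p_0$, and put $G=\mathbb E(\tau-s)_+$. By (5) and the definitions,

$$m(s)\le CDc,\qquad\mathbb P(\tau>s)<p_0,\qquad T-s\le G,\qquad\delta T\le G+(s-T)_+.\tag{6}$$

Waiting for $s$ steps is thus always affordable, but it need not earn any credit. There are three cases.

**Lemma 3.** Under Assumption 1, at least one of the following holds.

- **(a)** $s\ge T+\delta T/2$.
- **(b)** $G\ge\delta T/2$, $\lceil2T\rceil\le N$, and $m(\lceil2T\rceil)\le CDcT/G$.
- **(c)** $T/2\le s\le3T/2$, and the mean $g$ of $\sigma:=(\tau-s)_+\wedge s$ satisfies $g\ge\delta T/34$ and $T-s\le17g$.

*Proof.* If (a) fails, then $s<3T/2$, and $G\ge\delta T/2$ by (6). Suppose first that some $j\in\{s,2s\}$ satisfies

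$$\mathbb E(\tau-j)_+\ge\max\{G/2,\ 8T\,\mathbb P(\tau>j)\}.\tag{7}$$

By the restart property and (3),

$$c\ge\theta\,\mathbb E(\tau-j)_+-\lambda\,\mathbb P(\tau>j)\ge\tfrac78\,\theta\,\mathbb E(\tau-j)_+,$$

so $\theta\le3c/G$. Take a tail plan whose length $\tau'$ has the largest possible mean $\mu$. By (7), $\mu\ge8T$. For $t=\lceil2T\rceil\le3T$, maximality gives

$$\mu-t\le\mathbb E(\tau'-t)_+\le\mu\,\mathbb P(\tau'>t).$$

Thus $\mathbb P(\tau'>t)\ge5/8$, and in particular $t\le N$. By (P1) and (P2), this plan truncated at $t$ has value at least $-\lambda$. Its cost is therefore at most $\theta t+\lambda\le4\theta T$. Now (5) gives (b).

Suppose instead that (7) fails for both values of $j$. For $j=s$, we obtain $G<8p_0T$, so $s\ge T/2$ by (6). It follows that $\mathbb P(\tau>2s)\le g/s\le2g/T$. For $j=2s$, we then obtain

$$G-g=\mathbb E(\tau-2s)_+<\max\{G/2,\,16g\}.$$

Hence $g\ge G/17$, which gives (c). ∎

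In case (c), the base plan lasts beyond $s$ only on rare, favorable noise paths, and a periodic plan longer than $T$ may be far too expensive. We instead make the long cycles more frequent, in a way that depends on the remaining credit. Put $\eta=g/(16p_0)$. Since $g\le p_0s$, case (c) implies

$$\delta T\le\eta\le T,\qquad T-s\le\eta/32.\tag{8}$$

**Lemma 4.** Let Assumption 1 and case (c) hold. For every $h\in[\eta,2T]$, there is a plan of length $s+\sigma'$, with $0\le\sigma'\le s$, whose cost is at most $CD(T/h)^3c$ and which satisfies

$$\eta\le\mathbb E[\sigma'\wedge h]\le16\eta.$$

For $h=\eta$, we have $\sigma'=\lceil\eta\rceil$ almost surely.

*Proof.* Write $V_l=(Fe_{s+i})_{i<l}$ and $z_l=(d_{s+i})_{i<l}$, using the offsets of the base plan. We first construct $\sigma'$ without regard to causality, such that

$$\mathbb E\|V_{\sigma'}-z'_{\sigma'}\|^2\le CD(T/h)^3c,\tag{9}$$

where either $z_l'=z_l$ for all $l$, or $z'_l=0$ for all $l$.

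*Short extensions.* Suppose that $\mathbb E[\sigma;\sigma<h]\ge g/2$. For $j\ge0$, let $\Omega_j=\{2^j\le\sigma<2^{j+1},\ \sigma<h\}$ and $r_j=\mathbb P(\Omega_j)<p_0$. We omit indices with $r_j=0$. The events are disjoint, so

$$\sum_j\mathbb E[\|V_{2^j}-z_{2^j}\|^2;\Omega_j]\le c.$$

By Lemma 2, each $\Omega_j$ can be replaced by an event $\Omega_j'$ of probability $r_j/p_0$, at the price of a factor $CD$ in its cost. Each replacement uses one of the two choices of offsets. Keep only the indices of a choice that carries at least half of $\sum_j2^jr_j$.

Let $\sigma'$ be the largest $2^j$ among the kept indices for which $\Omega'_j$ occurs, and zero if there is none. Then $\sigma'<h$, and (9) holds because $h\le2T$. The largest of several distinct powers of two is at least half their sum. Hence

$$\mathbb E\sigma'\ge\frac1{2p_0}\sum_{j\text{ kept}}2^jr_j\ge\frac{\mathbb E[\sigma;\sigma<h]}{8p_0}\ge\eta.$$

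Also, $\mathbb E\sigma'\le\sum_j2^jr_j/p_0\le16\eta$.

*Long extensions.* Otherwise, $\mathbb P(\sigma\ge\lceil h\rceil)\ge g/(2s)$, and in particular $h\le s$. Apply Lemma 2 to this event and to $V_{\lceil h\rceil},z_{\lceil h\rceil}$, with $p=g/(2s)$ and $p'=\eta/h$. Here $1\le p'/p\le CT/h$. Let $\sigma'=\lceil h\rceil$ on the resulting event and $\sigma'=0$ elsewhere. Then (9) holds and $\mathbb E[\sigma'\wedge h]=\eta$. For $h=\eta$, we have $\mathbb E[\sigma;\sigma<h]\le p_0\eta<g/2$, so this construction applies, with $p'=1$.

*Causality.* In the rule defining $\sigma'$, replace $w_s,w_{s+1},\dots$ by an independent copy, which we add to the seed. Then $\sigma'$ is $\mathcal F_s$-measurable, and (9) holds with the simulated errors $\tilde e_{s+i}$ in place of $e_{s+i}$. The difference $e_{s+i}-\tilde e_{s+i}$ is distributed as the difference of two independent copies of $e_i$. Therefore,

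$$\sum_{i<s}\mathbb E\|F(e_{s+i}-\tilde e_{s+i})\|^2=2m(s).$$

Use zero offsets before time $s$ and the offsets $z'$ from then on. Since $\sigma'\le s$, the cost is at most $m(s)+2CD(T/h)^3c+4m(s)$. By (6), this has the required form. Finally, $\sigma'$ never exceeds the largest possible value of $\sigma$, so $s+\sigma'\le N$. ∎

At a credit $h\in[0,2T]$, we use the plan of Lemma 4 for $\bar h=\max\{h,\eta\}$. It is admissible by (8): for $h\ge\eta$ it loses at most $\eta/32$, and for $h<\eta$ it gains credit with certainty.

Put $\zeta=\sigma'\wedge\bar h$. Before any capping, the new credit is at least $h+\zeta-\eta/32$. The decreasing function $\Phi(h)=(h+\eta)^{-2}$ satisfies

$$\mathbb E\,\Phi(h+\zeta-\eta/32)-\Phi(h)\le-\frac{\eta}{48\,\bar h^3}.\tag{10}$$

Indeed, let $y=h+\eta\in[\bar h,2\bar h]$. Subtracting $\eta/32$ raises $\Phi$ by at most $\eta/(12y^3)$. Adding $\zeta\le y$ then lowers it by at least $\zeta/(4y^3)$, and $\mathbb E\zeta\ge\eta$.

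We can now state the main result of this section.

**Lemma 5.** Under Assumption 1, there are a number $\Pi$ with

$$\lambda\le\Pi\le CDc/\delta$$

and an adaptively chosen sequence of plans, called a *recharge*, with the following properties. Its cycle lengths $t_i$ are at most $3T$. The running sum of $t_i-T$ never falls below $-T$, and the recharge ends as soon as this sum is at least $T$. The expected number of cycles is finite, and the expected total cost is $\Pi$.

*Proof.* In case (a), repeat the periodic plan of length $s\wedge\lceil2T\rceil$. At most $3/\delta$ repetitions are needed, and each costs at most $m(s)$. In case (b), use the periodic plan of length $\lceil2T\rceil$ once.

In case (c), let $h$ be $T$ plus the running sum, and use the plans described above until $h\ge2T$. Summing (10) gives

$$\mathbb E\sum_i\bar h_i^{-3}\le\frac{48}{\eta T^2}.$$

Since $\bar h_i\le2T$, the expected number of cycles is finite. By Lemma 4 and (8), the expected cost is at most $CDcT/\eta\le CDc/\delta$.

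For the lower bound, a plan with mean length $t$ costs at least $\theta t-\lambda\ge\theta(t-T)$. Summing over the recharge by optional stopping gives $\Pi\ge\theta T\ge\lambda$. ∎

## 4 Performance

With the recharge at hand, we can prove the main result.

**Theorem 1.** There is an absolute constant $C$ such that, for every plant and cost as in Section 2.2 satisfying Assumption 1, every $\rho\in(0,1)$ and every $b\ge2$,

$$J(\rho)\le J(\rho,b)\le\Big(1+\frac{CD}{b}\Big)J(\rho).$$

*Proof.* By Lemma 1 and (1), it suffices to construct, for each $N>T$, an admissible strategy with

$$\sum_{k<n}\mathbb EL(k)\le\Big(1+\frac{CD}b\Big)\frac{cn}T+O(1).\tag{11}$$

Under (2), at most $n'=\lceil n/T+b\rceil$ cycles start before time $n$.

**Small buckets.** Let $2\le b<33$. We cap the credit at $T\le H$ and start with credit $T$. It suffices to obtain an average cost per cycle of at most $CDc$.

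If $s\ge T$, which includes case (a), repeat the periodic plan of length $s$.

In case (b) with $s<T$, use that plan $\lfloor T/(T-s)\rfloor$ times, and then the periodic plan of length $\lceil2T\rceil$ once. This is admissible and restores the credit $T$. By (6), the sequence has at least $T/G$ cycles. Its cost per cycle is thus at most $m(s)+m(\lceil2T\rceil)G/T\le CDc$.

In case (c), use the plans of Lemma 4 indefinitely. Capping the argument of $\Phi$ in (10) at $T$ raises $\Phi$ by at most $2\zeta/T^3$. The expected increment of $\Phi$ is therefore at most

$$-\frac{\eta}{48\bar h^3}+\frac{32\eta}{T^3}.$$

Summation gives $\mathbb E\sum_{i\le n'}(T/\bar h_i)^3\le Cn'+O(1)$, and Lemma 4 yields the claim.

**Large buckets.** Let $b\ge33$, so that $H\ge32T$. Put $M=\lfloor H/8\rfloor\ge H/16$ and

$$\kappa=\max_j\ \mathbb E[(\tau-j)\wedge M\mid\tau>j],$$

where $j$ ranges over the nonnegative integers with $\mathbb P(\tau>j)>0$. Taking $j=\lfloor y\rfloor$ shows that

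$$\mathbb E[(\tau-y)_+\wedge M]\le\kappa\,\mathbb P(\tau>y)\qquad\text{for all real }y\ge0.\tag{12}$$

Let $\pi^\circ$ be a maximizing tail plan, truncated at $M$. Its length $\tau^\circ$ has mean $\kappa$. By (P1) and (P2), its value is at least $-\lambda$.

The strategy starts with credit $h=3T$ and proceeds in rounds of two kinds.

- If $h\ge3T$, run a *regular cycle*: execute the base plan truncated at $\lceil H-h+2T\rceil$, and cap the new credit at $H$.
- If $h<3T$, run a *refill*: execute $\pi^\circ$ and then two recharges, booking exactly $T$ for each recharge. The new credit is $h+\tau^\circ+T$.

A regular cycle ends with credit at least $2T$. A refill therefore starts in $[2T,3T)$, and both of its recharges start with credit at least $T$. During the refill, the credit stays in $[0,6T+M]\subseteq[0,H]$, and it ends in $[3T,H/4]$. Hence the strategy is admissible, and each refill is followed by a regular cycle.

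Let $h_i$ be the credit at the start of the $i$-th regular cycle. Let $T+\Delta_i$ be the length of that cycle without truncation, completed with fictitious independent noise if necessary. The $\Delta_i$ are i.i.d. copies of $\Delta=\tau-T$, with

$$\mathbb E\Delta=0,\qquad\Delta\ge-T,\qquad\mathbb E\Delta_+=\mathbb E\Delta_-=\delta T.$$

Whether or not truncation occurs, the cycle ends with credit $(h_i+\Delta_i)\wedge H$.

*Step 1: Refills are rare.* Let $\Psi(h)=(H/2-h)_+^2$, which is unaffected by the cap. Since $\Psi'\le-H/2$ on $[0,H/4]$, a refill lowers $\Psi$ by at least $H(\kappa+T)/2$ in expectation.

For $y,h\ge0$, we have $|\Psi'(y)-\Psi'(h)|\le(2|y-h|)\wedge H$. Since $\mathbb E\Delta=0$, the expected increment of $\Psi$ in a regular cycle is at most

$$\mathbb E\Delta_-^2+16\,\mathbb E\int_0^{\Delta_+}(v\wedge M)\,dv.$$

The first term is at most $\delta T^2$. By (12),

$$\mathbb E\int_0^{\Delta_+}(v\wedge M)\,dv=\int_0^\infty\mathbb E[(\Delta-v)_+\wedge M]\,dv\le\kappa\,\delta T.$$

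The expected increment is thus at most $16(\kappa+T)\delta T$.

We sum over the rounds started before time $n$, whose number is a bounded stopping time. The number $\nu$ of refills among them satisfies

$$\mathbb E\nu\le\frac{32\,\delta T}{H}\,n'+O(1).\tag{13}$$

*Step 2: Overflow is rare.* Let $o_i=(h_i+\Delta_i-H)_+$. We use the classical time reversal for reflected random walks (cf. [18]).

Fix $i$, and let $j\le i$ be the first regular cycle after the most recent refill, or $j=1$ if there was none. Then $h_j\le H/4$, and $h_{l+1}\le h_l+\Delta_l$ for $j\le l<i$. If $o_i>v\ge0$, it follows that

$$\Delta_l+\dots+\Delta_i>v+H-h_l\qquad\text{for }j\le l\le i.$$

The reversed walk $\Delta_i,\ \Delta_i+\Delta_{i-1},\dots$ therefore stays above $v$ until it exceeds $v+3H/4$.

Stop this walk when it leaves $(v,v+3H/4]$, and add $T-v$ to it. Given a first step $\Delta_i>v$, the result is a nonnegative martingale. The maximal inequality yields

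$$\mathbb P(o_i>v)\le\frac4{3H}\,\mathbb E[\Delta-v+T;\ \Delta>v].$$

Integrating over $v\in[0,T]$ gives

$$\mathbb E[o_i\wedge T]\le\frac{8\,\delta T^2}{3H}.\tag{14}$$

*Step 3: Total cost.* Consider again the rounds started before time $n$. Let $t$ be the actual length of a regular cycle or of an execution of $\pi^\circ$. Given the past, its expected cost is at most the conditional expectation of

$$\theta t-\lambda+\begin{cases}\lambda\,1_{\{o_i>T\}}&\text{for the }i\text{-th regular cycle},\\ 2\lambda&\text{for }\pi^\circ.\end{cases}$$

For a regular cycle, this follows from (P1), because truncation implies $o_i>T$. By (3),

$$\theta t-\lambda=\frac cT\,t+\frac\lambda T\,(t-T).$$

These lengths $t$ sum to at most $n+N$. Recharges only add credit, so the differences $t-T$ sum to at most $H$ plus the credit lost at the cap. Owing to the truncation, the $i$-th regular cycle loses at most $o_i\wedge(T+1)\le2(o_i\wedge T)$ at the cap. Adding the cost of the recharges, we obtain

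$$\sum_{k<n}\mathbb EL(k)\le\frac{cn}T+\frac{3\lambda}T\sum_{i\le n'}\mathbb E[o_i\wedge T]+2(\lambda+\Pi)\,\mathbb E\nu+O(1).$$

By (13), (14) and $\lambda\le\Pi$, the right-hand side is at most

$$\frac nT\Big(c+\frac{136\,\delta\,\Pi}{b-1}\Big)+O(1).$$

Lemma 5 gives $\delta\Pi\le CDc$, which proves (11). ∎

**Remark 1.** Theorem 1 concerns the part of the cost that is caused by the network. Since $\operatorname{tr}(PW)\ge0$, the same factor also bounds the ratio of the total costs.

**Remark 2.** The constant produced by the proof is large, and we have not optimized it. The construction starts from an optimal base plan, and we make no claim about the complexity of computing one.

## 5 Sharpness and the Role of the Actuator

Both lower bounds use the second-order plant

$$z(k+1)=-\alpha z(k)+\omega(k),\qquad y(k+1)=z(k)+u(k),\tag{15}$$

with $\alpha\in[0,1)$, $Q=I$ and $R=1$. Its Riccati solution is diagonal with $P_{yy}=1$. Hence $Kx=-z/2$ and $L(k)=(2u(k)+z(k))^2/2$.

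**Theorem 2.** For every $D\ge49$, there is a plant satisfying Assumption 1 with this constant such that $J(1/2)>0$ and, for all $b\ge2$,

$$J(1/2,b)\ge\Big(1+\frac{D-1}{8b+2}\Big)J(1/2).$$

*Proof.* Let $\alpha=0$, and choose $r\ge3$ with $D=1+3(r+1)^2$. Let $\omega$ be the sum of a uniform variable on $[-1,1]$ and an independent variable equal to $\pm(r+1)$ with equal probabilities. Then Assumption 1 holds.

Consider the strategy that buffers the input $-(r+1)/2$ and transmits, with the optimal current input, exactly when $z(k)<0$. It has rate $1/2$ and gives $J(1/2)\le1/12$.

Now take any strategy and $k\ge1$. Let $p_k$ be the conditional probability of $\gamma(k)=0$, given the seed and $\omega(0),\dots,\omega(k-2)$. This information determines the buffered input, and it is independent of $z(k)=\omega(k-1)$.

For any $d\in\mathbb R$, the $v$-quantile of $|\omega-d|$ is at least $2v$, and it is at least $r$ if $v>1/2$. Integrating the squared quantile over $[0,p_k]$ gives

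$$2\,\mathbb EL(k)\ge\tfrac16+r^2\,\mathbb E(p_k-\tfrac12)_+-\mathbb E(p_k-\tfrac12)_-.\tag{16}$$

Let $\mu_\pm$ be the averages of $\mathbb E(p_k-\frac12)_\pm$ over $1\le k\le n$. The rate constraint gives $\mu_-\le\mu_++o(1)$. By (1) and (16), $J(1/2)=1/12$.

Under (2), put $a_k=b-\beta(k)\in[0,b]$ and $f_k=(a_k+\gamma(k)-\frac12)_-\in[0,\frac12]$. Then

$$a_{k+1}=a_k+\gamma(k)-\tfrac12+f_k,\qquad a_{k+1}^2=(a_k+\gamma(k)-\tfrac12)^2-f_k^2.$$

By the first identity, the average of $\mathbb Ef_k$ is at most $\mu_++o(1)$. The information defining $p_k$ also determines $a_k$, so averaging the second identity gives

$$0\ge-2b\mu_++\tfrac14-\tfrac12\mu_+-o(1).$$

Thus $\mu_+\ge1/(8b+2)-o(1)$. By (1) and (16),

$$2J(1/2,b)\ge\frac16+\frac{r^2-1}{8b+2}.$$

The claim follows from $r^2-1\ge(r+1)^2/2=(D-1)/6$. ∎

Theorems 1 and 2 show that the worst relative loss over all plants and rates is $\Theta(D/b)$ for $D\ge49$ and $b\ge2$. In particular, no uniform bound is possible without an assumption on the noise. We have not determined the exact order for $D=1$. For Gaussian noise, the uniform loss may decay faster than $1/b$.

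**Remark 3.** A comparison with periodic control cannot yield Theorem 1, even up to a constant factor. Take $\alpha=0$, let $\omega$ be uniform on $[-1,1]$, and let $\rho=1-p$. Remaining silent when $|z|<p$, with a zero buffered input, has excess cost at most $p^3/6$. Every schedule that is independent of the noise has excess cost at least $p/6$.

Finally, we turn to the zero-order hold actuator of [5], for which all transmitted sequences are constant. We denote the corresponding optimal excess costs by $J_{\mathrm{hold}}(\rho)$ and $J_{\mathrm{hold}}(\rho,b)$.

**Theorem 3.** For every $b\ge2$ and every $\Lambda>0$, there are a rate $\rho\in(0,1)$ and a stable plant (15) with Gaussian noise such that

$$J_{\mathrm{hold}}(\rho,b)>\Lambda\,J_{\mathrm{hold}}(\rho).$$

*Proof.* Let $\omega$ have variance $1-\alpha^2$, so that the stationary law of $z$ is standard normal. Choose $t>0$ with $5t^2\Lambda<1$. Let $p$ be the stationary probability of $|z|\le t$, and put $\rho=1-p/2$.

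Consider the strategy that is silent exactly when $|z(k)|\le t$ and $|z(k-1)|\le t$. At a transmission, it sends $-z(k)/2$ if $|z(k)|>t$, and zero otherwise. The input is then zero whenever $|z(k)|\le t$, so the excess cost is at most $pt^2/2$. The rate tends to $1-p$ as $\alpha\to1$. Hence $J_{\mathrm{hold}}(\rho)\le pt^2/2$ for $\alpha$ close to one.

Now take any strategy satisfying (2). If $\gamma(k)=0$, then $u(k)=u(k-1)$, so

$$L(k)+L(k-1)\ge\tfrac14\,(z(k)-z(k-1))^2.$$

When these inequalities are summed, each $L(k)$ appears at most twice.

Divide time into blocks of fixed length $n_0\ge4b/p$. Each block contains at least $pn_0/2-b\ge pn_0/4$ silent steps. As $\alpha\to1$, the stationary expectation of the minimum of $(z(k)-z(k-1))^2$ over a block tends to $4$. Indeed, each difference equals $\pm2$ times the first value of $z$ in the block, up to an error that vanishes in $L^2$. By (1),

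$$J_{\mathrm{hold}}(\rho,b)\ge\frac p4\cdot\frac{4-o(1)}8\ge\frac p{10}$$

for $\alpha$ close to one. Since $p/10>\Lambda pt^2/2$, the claim follows. ∎

A hold actuator needs more packets whenever a slowly decaying mode is strongly excited, and such periods can outlast any fixed bucket. With a buffered input sequence, each transmission resets the prediction error, which is what makes a plant-independent bucket size possible.
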